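\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AR}{AR}
\newcommand{\im}{\mathrm{i}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Many Instrument Limit of the\\ Continuous Updating Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boot and Ligtenberg state that the studentized Anderson--Rubin and continuous updating score statistics are jointly asymptotically normal when the structural errors are symmetric and the number of instruments is proportional to the sample size. We replace their martingale argument by a short proof in which one concentration inequality gives both the limit law and the consistency of the variance estimator. Their statement turns out to need three amendments, each forced by a counterexample: a term in the estimator must be corrected, the variance must be nondegenerate, and a Lindeberg condition must be reweighted. We prove the amended theorem for any diverging number of instruments, and show that the reweighted condition is necessary as well as sufficient.\\
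\textit{Keywords}: many instruments, continuous updating, reflection invariance, Stein's method.\\
\textit{JEL codes}: C12, C26.
\end{abstract}

\section{Introduction}
The continuous updating (CU) objective function of \citet{hhy} supplies two tests that remain valid under weak identification. One uses its level, in the manner of \citet{ar}, and the other its score \citep{kleibergen}. Standard theory for this function needs the number of moments to be small relative to the sample size \citep{nw}, and jackknife tests escape that restriction by using other weights \citep{ms}. \citet{bl}, henceforth BL, keep the CU weights and assume symmetric errors. Given the absolute errors, the weighting matrix is then fixed and both statistics are polynomials in independent signs. Their Theorem 2 gives the joint limit of the two statistics in the linear instrumental variables (IV) model.

The difficulty is that the score is cubic in the signs, so the central limit theorem for quadratic forms of \citet{chao} does not apply. BL extend its martingale proof. This takes formulas for moments of up to eight signs and bounds on six groups of conditional variance terms, five of which are left to a separate document. Consistency of the variance estimator takes a further twelve cases. We know of no other proof.

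In this paper, we use two observations instead. First, a one-line identity splits the score into linear, quadratic and cubic parts, and also gives its variance. Second, every quantity that has to concentrate is an inner product of vectors whose Jacobians, as functions of the signs, have small operator norm. Such inner products concentrate by the Efron--Stein inequality. This one fact handles both the characteristic function of the statistic and the variance estimator. The only results we cite in the proof are three textbook inequalities.

Read literally, BL's Theorem 2 is false, so we cannot prove it word for word. Section \ref{sec:examples} gives three designs that satisfy all of their assumptions. In the first the score is identically zero, in the second it is not asymptotically normal, and in the third the printed variance estimator converges to twice the true variance. We therefore correct one term of the estimator and state two conditions that BL's proof also uses, but does not succeed in deriving. One holds automatically when the errors have bounded densities. Given that one, the other is equivalent to asymptotic normality. We restrict the theorem in no other way.

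The conditioning argument and the estimator are due to BL. Our summation by parts is the discrete Malliavin--Stein identity of \citet{npr}, and the use of a differential equation for the characteristic function follows \citet{tikhomirov}. Deducing normality from the operator norm of a Hessian is the idea of \citet{chatterjee}. Related second-order Poincar\'e inequalities for signs appear in \citet{krt} and \citet{ertz}. We prove the variant that we need, which leaves the linear part of the statistic unapproximated. This is what yields the necessity statement.

\paragraph*{Structure} Section \ref{sec:model} sets out the assumptions, Section \ref{sec:result} the theorem, and Section \ref{sec:examples} the counterexamples. Section \ref{sec:conclusion} concludes. Appendix \ref{app:main} contains the complete proof of the theorem.

\paragraph*{Notation} $D_v$ is the diagonal matrix built from a vector $v$. For a square matrix $A$, $D_A$ is its diagonal part and $\dot A=A-D_A$. We write $\odot$ for the entrywise product, $\iota$ for a vector of ones and $e_i$ for a coordinate vector. $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. $C$ is a positive constant that may change from line to line, and a.s.n.\ means almost surely for all large $n$. References to BL follow the arXiv version with the title given in the bibliography.

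\section{The continuous updating score under reflection invariance}

\subsection{Model and assumptions}\label{sec:model}
Let $y_i=x_i'\beta_0+\eps_i$ and $x_i=\Pi'z_i+\eta_i$ for $i=1,\ldots,n$, with $k$ instruments and a fixed number $p$ of regressors. Stack the observations in $X$, $Z$ and $\eps$, and let $\bar Z=Z\Pi$ have rows $\bar z_i'$. Define
\[
V=Z(Z'D_\eps^2Z)^{-1}Z',\qquad P=D_\eps VD_\eps,\qquad M=I-P,\qquad d_i=P_{ii}.
\]
The Anderson--Rubin statistic and the score at $\beta_0$, and their joint normalization, are
\[
\AR=\iota'P\iota,\qquad S=-\frac1nX'(I-D_{P\iota})V\eps,\qquad
T=\begin{pmatrix}k^{-1/2}(\AR-k)\\ \sqrt n\,S\end{pmatrix}.
\]

\begin{assumption}\label{ass:errors}
Given $Z$: (a) the vectors $(\eps_i,\eta_i')'$ are independent, with mean zero, fourth moments at most $C$, and covariance eigenvalues in $[1/C,C]$; (b) each $\eps_i$ is symmetric about zero; (c) $\eta_i=\eps_ia_i+u_i$, where $a_i=\cov(\eta_i,\eps_i|Z)/\var(\eps_i|Z)$ and $u_i$ is independent of $\eps_i$.
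\end{assumption}

\begin{assumption}\label{ass:design}
(a) $\sum_i\|\bar z_i\|^2/n\le C$ a.s.n.; (b) $\max_i\|\bar z_i\|^2/n\to_{a.s.}0$; (c) $\max_i\|\bar Z'VD_\eps e_i\|^2/n\to_{a.s.}0$; (d) the eigenvalues of $Z'Z/n$ and $Z'D_\eps^2Z/n$ lie in $[1/C,C]$ a.s.n.; (e) $\max_id_i\le1-1/C$ a.s.n.
\end{assumption}

These are BL's Assumptions 5 to 7. Assumption \ref{ass:errors} implies that $\|a_i\|\le C$, and that given $Z$ the $u_i$ have mean zero, bounded fourth moments and variance at least $I/C$. Assumption \ref{ass:design}(d) implies $\|V\|\le C$ a.s.n.

Let $\J=\sigma(Z,|\eps_1|,\ldots,|\eps_n|)$ and $\Sigma_n=\var(T|\J)$. BL condition on $(Z,\eps)$ and attach fresh signs to the errors, which gives the same conditional law.

\subsection{The joint limit}\label{sec:result}
Put $N=(M\odot V)D_\eps$ and
\[
W_{ij}=(d_id_j+P_{ij}^2)(3-4d_i-4d_j)-2(d_i+d_j)+2(d_i+d_j)^2 .
\]
The variance estimator is
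\begin{equation}\label{eq:est}
\begin{gathered}
\hat\Sigma_n=\begin{pmatrix}2(1-\|d\|^2/k)&2(nk)^{-1/2}d'N'X\\ 2(nk)^{-1/2}X'Nd&\hat\Omega\end{pmatrix},\\
\hat\Omega=\frac1nX'\big[(I-D_{P\iota})V(I-D_{P\iota})+\dot V\odot W-2NN'\big]X .
\end{gathered}
\end{equation}
This is the estimator in BL's Appendix A.1 with its terms collected, except that their display has the diagonal matrix with entries $\sum_jV_{ij}^2P_{ij}^2\eps_j^2$ in place of $NN'$. That appears to be a misprint, since their proof of unbiasedness evaluates the terms that the display omits.

The two conditions mentioned in the introduction are
\begin{gather}
1/\lambda_{\min}(\Sigma_n)=O_p(1),\label{eq:nondeg}\\
\max_i\|\bar Z'(I-2D_P)\dot VD_\eps e_i\|^2/n\to_p0.\label{eq:lind}
\end{gather}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:errors} and \ref{ass:design}(a), (b), (d) hold, and let $k\to\infty$ as $n\to\infty$.
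\begin{enumerate}
\item[(i)] $\E[\hat\Sigma_n|\J]=\Sigma_n$ and $\hat\Sigma_n-\Sigma_n\to_p0$.
\item[(ii)] If \eqref{eq:lind} holds, then $\E[e^{\im t'T}|\J]-e^{-t'\Sigma_nt/2}\to_p0$ for every $t\in\mathbb R^{p+1}$.
\item[(iii)] If \eqref{eq:nondeg} holds, then $\hat\Sigma_n^{-1/2}T\to_dN(0,I_{p+1})$ if and only if \eqref{eq:lind} holds.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Condition \eqref{eq:lind} takes over the role of Assumption \ref{ass:design}(c). Replacing $\dot V$ by $V$ does not affect it, by Assumption \ref{ass:design}(b), so the real change is the weight $I-2D_P$. It holds whenever $\sum_i\|\bar z_i\|^2/n\to_p0$, which covers weak and irrelevant instruments. It also follows from Assumption \ref{ass:design} when $\max_i|d_i-k/n|\to_p0$. We do not claim that \eqref{eq:nondeg} is necessary, but the next result shows that it adds little to BL's assumptions.

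\begin{lemma}\label{lem:nondeg}
Let Assumptions \ref{ass:errors} and \ref{ass:design} hold and $k/n\to\lambda\in(0,1)$. Then \eqref{eq:nondeg} holds if either (a) $\max_{i\ne j}|P_{ij}|\le1/2-1/C$ a.s.n., or (b) given $Z$, each $\eps_i$ has a density bounded by $C$.
\end{lemma}
\begin{proof}See Appendix \ref{app:nondeg}.\end{proof}

\subsection{Why the amendments are needed}\label{sec:examples}
In each example $p=1$, the $\eps_i$ are Rademacher, the $\eta_i$ are standard normal, and all are independent. The matrix $Z$ is nonrandom with $Z'Z=nI$, so $V=ZZ'/n$ can be any projector and $|P_{ij}|=|V_{ij}|$. We take $\bar Z$ to be a vector with bounded entries in the range of $V$, and $V_{ii}\le1/2$. Assumptions \ref{ass:errors} and \ref{ass:design} then hold in full. Sample sizes not of the stated form are reached by adding a bounded number of zero rows to $Z$.

\begin{example}[A degenerate score]
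Let $V$ average within pairs of observations and let $\Pi=0$, so $k/n=1/2$. Then $v_i=(V\eps)_i$ equals $0$ or $\eps_i$. Hence $v_i(1-\eps_iv_i)=0$ and $S\equiv0$. Substitution in \eqref{eq:est} gives $\hat\Omega=-(4n)^{-1}\sum_{\text{pairs }\{i,j\}}\eps_i\eps_j(x_i^2+x_j^2)$, and BL's printed version has $(x_i+x_j)^2$ as the last factor. Either is negative with probability $1/2$, in which case $\hat\Sigma_n^{-1/2}$ does not exist.
\end{example}

\begin{example}[A non-normal score]
Let $n=2m+1$ with $m$ divisible by three. Split the first $m$ observations into triples and put the next $m$ in one group. Let $V_0$ project on the indicators of these groups, and set
\[
f=(2m)^{-1/2}(\iota_m',-\iota_m',0)',\qquad V=V_0-ff'+\tfrac12(f+e_n)(f+e_n)',\qquad\bar Z=(\iota_{2m}',0)'.
\]
Then $V$ is a projector, $k/n\to1/6$ and $V\bar Z=\bar Z$. Its off-diagonal entries are at most $1/3+o(1)$ in absolute value, so \eqref{eq:nondeg} holds by Lemma \ref{lem:nondeg}. For $i<n$ we have $V_{in}=f_i/2$, while $d_i\to1/3$ in the triples and $d_i\to0$ in the large group. Therefore
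\[
n^{-1/2}\textstyle\sum_{i<n}\bar z_i(1-2d_i)V_{in}\to-1/6 ,
\]
and \eqref{eq:lind} fails. By Theorem \ref{thm:main}, neither $\hat\Sigma_n^{-1/2}T$ nor $\Sigma_n^{-1/2}T$ converges to $N(0,I_2)$.
\end{example}

\begin{example}[The printed estimator]
Let $V$ average within triples and let $\Pi=0$. Then $\hat\Omega$ is an average of i.i.d.\ terms, one for each triple. Its mean is $2/9-2(NN')_{11}=2/9-12/81=2/27$, which is the variance of $\sqrt nS$. BL's printed version has mean and probability limit $2/9-6/81=4/27$.
\end{example}

The first two examples point to two steps in the proof of BL's Lemma 4. The paired design is ruled out there by appeal to Assumption \ref{ass:design}(d), which it satisfies. In the Lyapunov condition, the weight $1-2P_{jj}$ inside a sum over $j$ is written as $1-2P_{ii}$ and taken out of the sum.

\section{Conclusion}\label{sec:conclusion}
Under reflection invariance, the limit theory of the CU score reduces to a few operator norm bounds. The quadratic and cubic parts of the statistic admit a normal approximation under BL's assumptions alone. When the variance is nondegenerate, normality can fail only through the linear part, and \eqref{eq:lind} says exactly when it does not.

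\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Let $U$ have rows $u_i'$, and write $\eps_i=r_i|\eps_i|$, with a random sign if $\eps_i=0$. By Assumption \ref{ass:errors}, $r$ is a vector of independent Rademacher variables that is independent of $\mathcal G=\sigma(\J,U)$. Let $\E_r$ and $\var_r$ denote moments given $\mathcal G$, and let $r^{(j)}$ be $r$ with its $j$th sign reversed. We use three standard inequalities.
\begin{itemize}
\item Efron--Stein \citep[Chapter 3]{blm}: $\var_rf\le\frac12\sum_j\E_r\big(f(r)-f(r^{(j)})\big)_+^2$.
\item Bonami \citep[Chapter 9]{od}: $\E_rf^4\le9^\nu(\E_rf^2)^2$ if $f$ is a polynomial of degree at most $\nu$.
\item Schur \citep[Chapter 5]{hj}: $\|A_1\odot A_2\|\le\|A_1\|\|A_2\|$. In particular, $\|\dot A\|\le2\|A\|$.
\end{itemize}

\subsubsection{Two lemmas on random signs}
Consider a vector $G(r)$ of multilinear polynomials, that is, polynomials affine in each $r_j$, whose coefficients are $\mathcal G$-measurable and depend on $n$. Let $J_G$ be its Jacobian. We call $G$ \emph{flat} if
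\[
\E_r\|G\|^2=O_p(1)\qquad\text{and}\qquad\E_r\|J_G\|^2=o_p(1).
\]
Sums of flat vectors are flat, and so are their products with $\mathcal G$-measurable matrices of norm $O_p(1)$. An affine map $b+Ar$ is flat if $\|b\|+\|A\|_F=O_p(1)$ and $\|A\|=o_p(1)$.

\begin{lemma}\label{lem:conc}
If $G$ and $\tilde G$ are flat, then $\E_r|G'\tilde G-\E_r[G'\tilde G]|=o_p(1)$.
\end{lemma}
\begin{proof}
By polarization we may take $\tilde G=G$. We use the usual argument for separately convex functions. Let $f=\|G\|$, and let $e$ be a unit vector with $e'G(r)=f(r)$. Then
\[
f(r)-f(r^{(j)})\le e'\big(G(r)-G(r^{(j)})\big)=2r_j(J_G'e)_j ,
\]
so Efron--Stein gives $\var_rf\le2\E_r\|J_G\|^2=o_p(1)$. By Cauchy--Schwarz,
\[
\E_r|f^2-\E_rf^2|\le2\E_r|f^2-(\E_rf)^2|\le4(\var_rf\cdot\E_rf^2)^{1/2}=o_p(1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cf}
Let $R=F_2+F_3$, where $F_\nu$ is multilinear and homogeneous of degree $\nu$, and $\nabla F_\nu$ is flat. If $\ell$ is $\mathcal G$-measurable and $\|\ell\|=O_p(1)$, then
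\[
\E_re^{\im(\ell'r+R)}=e^{-\E_rR^2/2}\textstyle\prod_j\cos\ell_j+o_p(1).
\]
\end{lemma}
\begin{proof}
Put $h=\nabla F_2/2+\nabla F_3/3$. This vector is flat, and $R=\sum_jr_jh_j$ by Euler's identity. For $s\in[0,1]$ let $F=\ell'r+sR$, $G=\nabla F$ and $\varphi(s)=\E_re^{\im F}$. Write $F=f_j+r_jG_j$, where none of $f_j$, $G_j$, $h_j$ involves $r_j$. Averaging over $r_j$ in the $j$th term gives
\[
\varphi'(s)=-\sum_j\E_r[h_j\sin(G_j)e^{\im f_j}],\qquad
\E_r[h'G\,e^{\im F}]=\sum_j\E_r[h_jG_j\cos(G_j)e^{\im f_j}].
\]
Since $|\sin x-x\cos x|\le|x|^3/3$, H\"older's and Bonami's inequalities yield
\[
\big|\varphi'(s)+\E_r[h'G\,e^{\im F}]\big|\le\tfrac13\sum_j\E_r|h_jG_j^3|\le27\max_j(\E_rh_j^2)^{1/2}\,(\E_r\|G\|^2)^{3/2}.
\]
Each $h_j$ has mean zero, so orthonormality of the monomials gives $\E_rh_j^2\le\E_r\|\nabla h_j\|^2\le\E_r\|J_h\|^2$. The bound is therefore $o_p(1)$, uniformly in $s$.

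By Lemma \ref{lem:conc}, $h'G=h'\ell+sh'\nabla R$ can be replaced by its mean, which is
\[
\E_r[h'G]=\textstyle\sum_j\E_r[h_jr_jF]=\E_r[RF]=s\E_rR^2 .
\]
Thus $\varphi'(s)+s\E_r[R^2]\varphi(s)=o_p(1)$ uniformly in $s$. Multiply by $e^{(s^2-1)\E_rR^2/2}\le1$, integrate over $[0,1]$, and use $\varphi(0)=\prod_j\cos\ell_j$.
\end{proof}

\subsubsection{Decomposition of the statistic}
Define $B=VD_{|\eps|}$ and $H=D_{|\eps|}B$. Both are $\J$-measurable, $H$ is a projector of rank $k$, $P=D_rHD_r$, and $BB'=V$. Take any $\mathcal G$-measurable $t=(t_0,\tau')'=O_p(1)$. Set
\[
c=\frac{t_0}{\sqrt k},\qquad\xi=\frac{(\bar Z+U)\tau}{\sqrt n},\qquad\alpha_i=\frac{a_i'\tau}{\sqrt n},\qquad\zeta=\frac{X\tau}{\sqrt n}=\xi+D_\alpha D_{|\eps|}r,
\]
and $\Psi=(I-H)D_\alpha H$. The assumptions and Markov's inequality give
\begin{equation}\label{eq:sizes}
\|B\|,\ \|\xi\|,\ \|\alpha\|,\ \|\alpha\odot\eps\|,\ \|\Psi\|_F=O_p(1),\qquad
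c,\ \textstyle\sum_i\xi_i^4,\ \max_i|\alpha_i\eps_i|,\ \|\Psi\|=o_p(1).
\end{equation}
Let $w=\dot Br$ and $q=\dot Hr$. By Bonami's inequality,
\begin{equation}\label{eq:max}
\E_r\max_i\xi_i^2(1+w_i^2+q_i^2)\le\Big(\sum_i\xi_i^4\,\E_r(1+w_i^2+q_i^2)^2\Big)^{1/2}=o_p(1).
\end{equation}

We have $\sqrt n\,\tau'S=-\zeta'g$, where $g_i=v_i(1-\eps_iv_i)$ and $v=V\eps$. Since $v_i=V_{ii}\eps_i+w_i$ and $\E_rw_i^2=V_{ii}(1-d_i)$,
\begin{equation}\label{eq:key}
g_i=(1-2d_i)w_i-\eps_i(w_i^2-\E_rw_i^2).
\end{equation}
This is the identity on which the proof rests. Its two terms are multilinear and homogeneous, of degrees one and three. Also $\eps_iv_i=r_i(Hr)_i$, so $\sum_i\alpha_i\eps_ig_i=r'\Psi r$, and $\tr\Psi=0$. With $K=cH-\Psi$, it follows that $t'T=\ell'r+F_2+F_3$, where
\begin{equation}\label{eq:dec}
\ell=-\dot B'(I-2D_P)\xi,\qquad F_2=r'\dot Kr,\qquad F_3=\sum_{i,j,m\text{ distinct}}\xi_iH_{ij}B_{im}r_ir_jr_m .
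\end{equation}

We check the conditions of Lemma \ref{lem:cf}. First, $\|\ell\|\le2\|B\|\|\xi\|$. Second, $\nabla F_2=(\dot K+\dot K')r$ is flat by \eqref{eq:sizes}. Third, each monomial occurs six times in $F_3$, so
\[
\tfrac13\E_r\|\nabla F_3\|^2=\E_rF_3^2\le6\textstyle\sum_{i,j,m}\xi_i^2H_{ij}^2B_{im}^2\le6\|B\|^2\|\xi\|^2 .
\]
Finally, the Hessian of $F_3$ is $\dot A+\dot A'$, where
\[
A=D_\xi\big[D_w\dot H+D_q\dot B-2(\dot H\odot\dot B)D_r\big]+\dot HD_\xi D_r\dot B .
\]
By Schur's inequality $\|A\|\le C(1+\|B\|)\max_i|\xi_i|(1+|w_i|+|q_i|)$, so \eqref{eq:max} shows that $\nabla F_3$ is flat.

Now $\E_rT=0$. Writing $\tilde\Sigma=\E_r[TT']$, which is $O_p(1)$ by the bounds above, Lemma \ref{lem:cf} gives
\begin{equation}\label{eq:cf}
\E_re^{\im t'T}=e^{-(t'\tilde\Sigma t-\|\ell\|^2)/2}\textstyle\prod_j\cos\ell_j+o_p(1).
\end{equation}

\subsubsection{Unbiasedness}
In this step and the next, $t$ is nonrandom. Let $\Gamma=\E_r[gg']$ and $\Delta=(I-H)\odot H$. The polynomial $F_2$ is even in $r$ and $\xi'g$ is odd, so $t'\tilde\Sigma t=\E_rF_2^2+\xi'\Gamma\xi$. Since $H\Psi=\Psi^2=0$ and the diagonal of $\Psi$ is $\Delta\alpha$,
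\begin{equation}\label{eq:F2}
\E_rF_2^2=\|K\|_F^2+\tr K^2-2\textstyle\sum_iK_{ii}^2=2t_0^2+\|\Psi\|_F^2-2\|cd-\Delta\alpha\|^2 .
\end{equation}

We read off $\Gamma$ from \eqref{eq:key}. For $i\ne j$, we have $\sum_{m\ne i,j}B_{im}B_{jm}=V_{ij}(1-d_i-d_j)$. The cubic parts of $g_i$ and $g_j$ share only the monomials $r_ir_jr_m$, with coefficients $-2H_{ij}B_{im}$ and $-2H_{ij}B_{jm}$. Hence
\begin{equation}\label{eq:off}
\begin{split}
\Gamma_{ij}&=V_{ij}(1-d_i-d_j)\big[(1-2d_i)(1-2d_j)+4P_{ij}^2\big]\\
&=V_{ij}\big[(1-d_i)(1-d_j)+P_{ij}^2+W_{ij}\big].
\end{split}
\end{equation}
On the diagonal, $\var_rw_i^2=2(\E_rw_i^2)^2-2\sum_{j\ne i}B_{ij}^4$ and $\eps_i^2\E_rw_i^2=d_i(1-d_i)$. Therefore
\begin{equation}\label{eq:diag}
\begin{split}
\Gamma_{ii}&=V_{ii}(1-d_i)(1-2d_i+2d_i^2)-2\textstyle\sum_{j\ne i}P_{ij}^2B_{ij}^2\\
&=V_{ii}(1-d_i)-2\textstyle\sum_jM_{ij}^2B_{ij}^2 .
\end{split}
\end{equation}

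Completing a square in \eqref{eq:est} gives
\begin{equation}\label{eq:hat}
t'\hat\Sigma_nt=2t_0^2+\|G_1\|^2-2\|G_2\|^2+\zeta'(\dot V\odot W)\zeta ,
\end{equation}
where, using $1-(P\iota)_i=1-d_i-r_iq_i=r_i((I-H)r)_i$ and $N=D_r((I-H)\odot B)$,
\begin{align*}
G_1&=B'(I-D_{P\iota})\zeta=B'D_\xi(\iota-d-r\odot q)+\Psi'r,\\
G_2&=cd-N'\zeta=cd-\Delta\alpha-((I-H)\odot B)'D_\xi r .
\end{align*}
In each of $G_1$ and $G_2$, the even and odd parts are orthogonal. Thus
\begin{align*}
\E_r\|G_1\|^2&=\|\Psi\|_F^2+\sum_i\xi_i^2V_{ii}(1-d_i)+\sum_{i\ne j}\xi_i\xi_jV_{ij}\big[(1-d_i)(1-d_j)+P_{ij}^2\big],\\
\E_r\|G_2\|^2&=\|cd-\Delta\alpha\|^2+\sum_{i,j}\xi_i^2M_{ij}^2B_{ij}^2 .
\end{align*}
The last term of \eqref{eq:hat} has mean $\xi'(\dot V\odot W)\xi$, because the matrix is $\J$-measurable with zero diagonal. Comparing with \eqref{eq:F2}--\eqref{eq:diag} shows that $\E_r\hat\Sigma_n=\tilde\Sigma$. Averaging over $U$ gives $\E[\hat\Sigma_n|\J]=\Sigma_n$.

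\subsubsection{Consistency}
The affine maps $\zeta$ and $G_2$ are flat by \eqref{eq:sizes} and Schur's inequality, which also gives $\|\dot V\odot W\|=O_p(1)$. The vector $G_1$ is multilinear because $q_i$ does not involve $r_i$. It satisfies $\E_r\|G_1\|^2\le\|B\|^2\|\xi\|^2+\|\Psi\|_F^2$, and its Jacobian is $\Psi'-B'D_\xi(D_q+D_r\dot H)$. So it is flat by \eqref{eq:sizes} and \eqref{eq:max}. Lemma \ref{lem:conc}, applied to \eqref{eq:hat}, gives $\hat\Sigma_n-\tilde\Sigma\to_p0$.

It remains to compare $\tilde\Sigma$ with $\Sigma_n=\E[\tilde\Sigma|\J]$. Only the term $\xi'\Gamma\xi$ of $t'\tilde\Sigma t$ depends on $U$. The bound $\xi'\Gamma\xi=\|\ell\|^2+\E_rF_3^2\le10\|B\|^2\|\xi\|^2$ holds for every vector $\xi$, so $\|\Gamma\|=O_p(1)$. Given $\J$, the $u_i$ are independent and centered with bounded fourth moments. Hence
\[
\var(\xi'\Gamma\xi|\J)\le Cn^{-2}\big(\|\Gamma\bar Z\tau\|^2+\|\Gamma\|_F^2\big)=O_p(1/n).
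\]
Thus $\tilde\Sigma-\Sigma_n\to_p0$, and part (i) follows.

\subsubsection{The limit law}
By \eqref{eq:dec}, $\ell_j=-\tau'b_j$ with $b_j=n^{-1/2}(\bar Z+U)'(I-2D_P)\dot Be_j$. The contribution of $U$ is negligible, because
\[
\E\Big[\sum_j\|n^{-1/2}U'(I-2D_P)\dot Be_j\|^4\,\Big|\,\J\Big]\le Cn^{-2}\sum_j\|\dot Be_j\|^4=O_p(1/n).
\]
So \eqref{eq:lind} is equivalent to $\max_j\|b_j\|\to_p0$. The power series of $\log\cos x$ gives
\begin{equation}\label{eq:cos}
e^{-x^2/2-x^4}\le\cos x\le e^{-x^2/2-x^4/12}\qquad\text{for }|x|\le1 .
\end{equation}
Under \eqref{eq:lind}, therefore, \eqref{eq:cf} becomes $\E_re^{\im t'T}=e^{-t'\tilde\Sigma t/2}+o_p(1)$. Take $t$ nonrandom, replace $\tilde\Sigma$ by $\Sigma_n$ and average over $U$. As all terms are bounded, this proves part (ii).

Now assume \eqref{eq:nondeg}. Then $\tilde\Sigma^{-1/2}=O_p(1)$ and $\hat\Sigma_n^{-1/2}T=\tilde\Sigma^{-1/2}T+o_p(1)$. Take $t=\tilde\Sigma^{-1/2}s$ with $s$ nonrandom, and $t=0$ on the event, of vanishing probability, that $\tilde\Sigma$ is singular. Under \eqref{eq:lind} we obtain $\E e^{\im t'T}\to e^{-\|s\|^2/2}$, which is asymptotic normality.

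Conversely, suppose the limit is standard normal, and let $s$ be a coordinate vector. Then $\|\ell\|^2\le t'\tilde\Sigma t\le1$, and \eqref{eq:cf} and \eqref{eq:cos} give
\[
e^{-1/2}=\lim\E e^{\im t'T}\le e^{-1/2}\liminf\E\exp\big(-\textstyle\sum_j\ell_j^4/12\big).
\]
This forces $\max_j|\ell_j|\to_p0$. Letting $s$ run through the coordinate vectors gives $\max_j\|\tilde\Sigma^{-1/2}(0,b_j')'\|\to_p0$. Since $\tilde\Sigma=O_p(1)$, \eqref{eq:lind} follows, and part (iii) is proved.\qed

\medskip
Lemma \ref{lem:cf} also gives BL's Theorem 1, on the AR statistic in nonlinear models. Take any nonrandom sequence of projectors $P$ of rank $k\to\infty$ with $\omega^2=2\sum_{i\ne j}P_{ij}^2\ge k/C$. Then $(r'Pr-k)/\omega$ has unit variance and a Hessian of norm $O(k^{-1/2})$, so it converges in distribution to $N(0,1)$.

\subsection{Proof of Lemma \ref{lem:nondeg}}\label{app:nondeg}
We use the notation of Appendix \ref{app:main} and put $\kappa=\tr\Gamma/n$. Since $\Gamma\succeq0$ and $\var(u_i|Z)\succeq I/C$,
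\[
t'\Sigma_nt\ge\E_rF_2^2+\kappa\|\tau\|^2/C .
\]
The term $\E_rF_2^2$ is nonnegative. It is also at least $t_0^2(1-\max_id_i)-C\|\tau\|^2$, by \eqref{eq:F2} and $(x-y)^2\ge x^2/2-y^2$ applied to the two parts of $F_2$. Assumption \ref{ass:design}(e) then gives $\lambda_{\min}(\Sigma_n)\ge\min(\kappa,1)/C$ a.s.n., so it suffices to show $1/\kappa=O_p(1)$. Note that $\tr V/n\ge1/C$ a.s.n., by Assumption \ref{ass:design}(d) and $\lambda>0$.

(a) The first line of \eqref{eq:diag} gives $\Gamma_{ii}\ge V_{ii}(1-d_i)(\frac12-2\max_{j\ne i}P_{ij}^2)$. Hence $\kappa\ge1/C$ a.s.n.

(b) The linear term of \eqref{eq:key} gives $\Gamma_{ii}\ge V_{ii}(1-d_i)(1-2d_i)^2$. By the Sherman--Morrison formula, either $d_i\in\{0,1\}$ or $d_i=\theta_i\eps_i^2/(1+\theta_i\eps_i^2)$, where $\theta_i>0$ depends only on $Z$ and the other errors. For $\delta\le1/2$, the event $|1-2d_i|\le\delta$ thus confines $|\eps_i|$ to an interval $[\rho,\rho(1+4\delta)]$, with $\rho$ determined by $\theta_i$ and $\delta$. By the bounds on the density and the variance, its probability is at most $C\min(\rho\delta,\rho^{-2})\le C\delta^{2/3}$.

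Let $\pi_\delta$ be the fraction of observations for which this event occurs. Then $\E\pi_\delta\le C\delta^{2/3}$ and $\kappa\ge\delta^2(\tr V/n-\|V\|\pi_\delta)/C$ a.s.n. Markov's inequality gives $\limsup_n\Pr(\kappa<\delta^2/C)\le C\delta^{2/3}$, and $\delta$ is arbitrary.\qed

\end{document}
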